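# The Comb of Floquet Roots: A Short Proof of Quinlan's Theorem on Hankel-DMD

Claude

*Autonomous unpublished manuscript*

**Abstract.** Delay-embedded (Hankel) dynamic mode decomposition (DMD) fits a constant matrix to stacks of consecutive snapshots. Quinlan determined what it returns for noise-free data from a linear periodic system with distinct Floquet multipliers, sampled a whole number $p$ of times per period. Suppose the excited, observed Floquet modes have $r$ non-zero harmonics in all. Then the data matrix has rank at most $r$, with equality once the window and the number of column pairs are both at least $r$. When the rank is $r$, DMD of that rank returns one $p$-th root of a multiplier for each harmonic, with the stacked harmonic as its mode. We prove this theorem in full from Fourier inversion, a dimension count, and one explicit polynomial. The proof needs no auxiliary lemma, Krylov subspace, pseudo-inverse, or Vandermonde matrix. The same argument shortens the sufficient window to $r-m_*+1$, where $m_*$ is the dimension spanned by the harmonics.

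## 1. Introduction

A decomposition of measured data says something about stability only if its eigenvalues can be traced to the system that produced the data. For DMD [10, 12] the connection is immediate when a constant matrix advances the snapshots. It is less so when the dynamics or the sensors vary periodically, because stability is then governed by the Floquet multipliers, which belong to the map over a whole period.

Schmid [10] remarked that sampling once per period should reveal that map, and Mezić and Surana [4] described the Koopman spectrum of periodic systems. Quinlan [7] recently supplied the finite-data theory. He gave conditions under which two period-sampled methods, the Floquet decomposition (FD) and its ensemble form (EFD), are exact. His main theorem [7, Appendix A.3] concerns Hankel-DMD [1], and shows that each multiplier appears as a *comb* of $p$-th roots, with one *tooth* for each observed harmonic.

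The proof in [7] works forward from the data to the fitted matrix. It factors the data matrix, proves that each factor has full rank, and then applies a lemma on Krylov sequences that computes the pseudo-inverse of the product. We know of no other proof of the theorem.

In this paper we avoid the factorization. If a matrix of rank $r$ has its columns in the span of $r$ given vectors, those vectors are a basis of its range. The map that advances the data can therefore be *defined* on that basis, with its eigenvalues in plain view, and the DMD matrix is the same map in other coordinates. The contributions are the following.

(i) *A short proof* (Section 3 and Theorem A.1) of the whole theorem, under its original hypotheses.

(ii) *The window* (Proposition A.2). Under the same hypotheses, a change in the choice of one polynomial gives the best sufficient window that depends only on the number of harmonics and the dimension of their span.

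(iii) *FD and EFD* (Proposition A.3). Their exactness, for a measurement that is one-to-one on the excited states and a long enough record, follows from the same change of coordinates.

The tools are classical, and Section 4 says where each comes from. Appendix A contains the formal statements and complete proofs.

## 2. Periodic systems and their snapshots

### 2.1. The data

For $k\ge0$ the states $x_k\in\mathbb C^n$ and the snapshots $\nu_k\in\mathbb C^m$ satisfy

$$
x_{k+1}=\Phi_kx_k,\qquad \nu_k=C_kx_k,\qquad \Phi_{k+p}=\Phi_k,\qquad C_{k+p}=C_k, \tag{2.1}
$$

with every $\Phi_k$ invertible. This covers the setting of [7], a linear periodic differential equation sampled $p$ times per period. Put $\Psi_k=\Phi_{k-1}\cdots\Phi_0$ and $\Psi_0=I$. The monodromy matrix is $M=\Psi_p$, and

$$
x_k=\Psi_kx_0,\qquad \Psi_{k+p}=\Psi_kM. \tag{2.2}
$$

The eigenvalues $\mu_l$ of $M$ are the Floquet multipliers, and they are non-zero.

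When the multipliers are distinct, write $x_0=\sum_la_lw_l$ with $Mw_l=\mu_lw_l$, and call $\mu_l$ *excited* if $a_l\ne0$. Fix a $p$-th root $\beta_l$ of each $\mu_l$, and let $\zeta=e^{2\pi i/p}$. The *observed Floquet mode*, its *harmonics*, and its *teeth* are

$$
\psi_l(k)=\beta_l^{-k}C_k\Psi_kw_l,\qquad
\hat\psi_{l,j}=\frac1p\sum_{c=1}^{p}\zeta^{-jc}\psi_l(c),\qquad
\beta_{l,j}=\beta_l\zeta^{j}, \tag{2.3}
$$

for $j=0,\dots,p-1$. These are the objects of [7], where $\beta_l=e^{\rho_l\Delta t}$ for a Floquet exponent $\rho_l$ and sampling interval $\Delta t$. Finally, let

$$
\mathcal J=\{(l,j):a_l\hat\psi_{l,j}\ne0\},\qquad r=|\mathcal J|.
$$

### 2.2. The decomposition

Let $X$ and $Y$ be the first and last $K-1$ columns of a data matrix with $K$ columns, and let $X=U\Sigma W^{\mathsf H}$ be the reduced singular value decomposition. DMD of rank equal to $\operatorname{rank}X$ forms

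$$
S=U^{\mathsf H}YW\Sigma^{-1}. \tag{2.4}
$$

For each eigenpair $Sz=\lambda z$ it returns the eigenvalue $\lambda$ and the mode $Uz$, which is defined up to scale.

Hankel-DMD with window $d$ takes as columns the stacks $h_k=(\nu_k;\nu_{k+1};\dots;\nu_{k+d-1})$, where semicolons denote vertical stacking:

$$
X=[\,h_1\ \cdots\ h_{K-1}\,],\qquad Y=[\,h_2\ \cdots\ h_K\,]. \tag{2.5}
$$

FD at phase $i$ takes the columns $\nu_i,\nu_{i+p},\nu_{i+2p},\dots$. EFD takes the columns $h_1,h_{1+p},h_{1+2p},\dots$ with $d=p$.

## 3. The output of Hankel-DMD

In words, the result (Theorem A.1) is the following.

> *For data (2.1) with distinct multipliers, the matrix $X$ of (2.5) has rank at most $r$, and rank exactly $r$ if $d\ge r$ and $K>r$. Whenever the rank is $r$, the eigenvalues of Hankel-DMD of rank $r$ are the teeth indexed by $\mathcal J$, and each mode begins with the corresponding harmonic.*

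### 3.1. Why the teeth are returned

By Fourier inversion, every column of the data is a sum of $r$ fixed vectors, each multiplied by a power of its tooth. If the rank is $r$, these vectors have no room to be dependent. Multiplying each by its own tooth is then a well-defined linear map. It sends every column to the next, and (2.4) is its matrix.

### 3.2. Why the rank is reached

A combination of columns multiplies each exponential in the data by the value of a polynomial at its tooth. So does a combination of the blocks within a column. A non-trivial combination of the first $r$ columns must spare at least one tooth, since the polynomial has too few roots to remove them all. A combination of $r$ blocks can then remove every other tooth. One non-zero term remains, so the combination of columns was not zero.

## 4. Relation to earlier proofs and methods

*The original proof.* The theorem is Quinlan's, and so is the first step of our proof: he derives the expansion in teeth by Fourier series [7, §4.1], and again through a cyclic reformulation. The simplification is in what follows the expansion, as Table 1 shows.

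**Table 1.** The work that remains once the snapshots are expanded in teeth.

| Task | In [7] | Here |
|---|---|---|
| Independence of the stacked harmonics | Vandermonde matrix, applied entry by entry to Kronecker products | Follows from the rank by counting |
| Rank of $X$ | The above, and a second Vandermonde matrix for the time factor | One polynomial |
| Eigenvalues and modes | Krylov lemma: choice of basis, pseudo-inverse of a product, construction of a similarity | The line (A.2) |

*DMD as a change of basis.* The identity $S=U^{\mathsf H}AU$ for data advanced by a known matrix $A$ is due to Schmid [10]; see also Tu et al. [12]. Quinlan's companion paper [8, §III.A] uses it to explain DMD of systems with constant coefficients. For the periodic system we obtain the required map from the dimension count.

*Sums of exponentials.* Removing exponentials with a polynomial is Prony's idea, and the polynomial is often called an annihilating filter. Sauer [11] gives an account of its relation to Hankel rank and Vandermonde factorization. Our rank argument is a direct use of that idea. Pogorelyuk and Rowley [6] show that delay-embedded DMD is equivalent to the matrix pencil method. The stacked form of its modes for exponential signals was studied by Bronstein et al. [2].

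*The number of delays.* Pan and Duraisamy [5] relate the delays needed for a periodic signal to its Fourier spectrum and to an output controllability index. Proposition A.2 is the form taken here by the classical bound $n-\operatorname{rank}C+1$ on the observability index of an observable system of order $n$ [3, Chapter 6]. For the lifted and cyclic descriptions of periodic systems, which the proof does not use, see [9].

## 5. Verification

The smallest example can be checked by hand. Take $n=m=1$, $p=2$, $\Phi_k=2$, and $x_0=1$, with $C_k=1$ for even $k$ and $C_k=3$ for odd $k$. The multiplier is $4$, and $\nu_k=2\cdot2^k-(-2)^k$, so $r=2$ and the teeth are $\pm2$. With $d=2$ and $K=3$,

$$
X=\begin{bmatrix}6&4\\4&24\end{bmatrix},\qquad
Y=\begin{bmatrix}4&24\\24&16\end{bmatrix}=\begin{bmatrix}0&1\\4&0\end{bmatrix}X .
$$

The eigenvalues are $\pm2$ and the modes are $(1;\pm2)$, as predicted. With $d=1$ and $K=3$ the rank is only one, and DMD returns $30/13$, which is not a square root of the multiplier.

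## 6. Conclusions

For exact, commensurately sampled data with distinct multipliers, Quinlan's theorem follows from the expansion in teeth by two short arguments. A dimension count identifies the DMD matrix whenever the rank is $r$, and a polynomial shows that a long enough window and record give that rank. The proof concerns DMD at the exact rank of the data. It makes no claim about noise or about truncation below that rank.

## Appendix A. Formal statements and proofs

The notation is that of Section 2. No result from the references is used.

### A.1. Hankel-DMD

The theorem says when the data reach rank $r$, and what the decomposition returns when they do.

**Theorem A.1** (Quinlan [7]). *Let the data satisfy (2.1), with distinct Floquet multipliers, and let $X,Y$ be given by (2.5). Then $\operatorname{rank}X\le r$, and equality holds if $d\ge r$ and $K>r$. For any $d$ and $K$ with $\operatorname{rank}X=r$, Hankel-DMD of rank $r$ satisfies the following.*

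*(a) Its eigenvalues are precisely the numbers $\beta_{l,j}$ with $(l,j)\in\mathcal J$, and $\beta_{l,j}^{\,p}=\mu_l$.*

*(b) An excited multiplier $\mu_l$ contributes as many eigenvalues as $\psi_l$ has non-zero harmonics. This number is at most $p$, and is zero only if $\psi_l$ vanishes at every phase.*

*(c) The mode for $\beta=\beta_{l,j}$ is $(\hat\psi_{l,j};\,\beta\hat\psi_{l,j};\,\dots;\,\beta^{d-1}\hat\psi_{l,j})$.*

*Idea of the proof.* Expand the data in teeth, define the one-step map on the resulting basis, and exclude a relation among the first $r$ columns by isolating a single tooth.

*Proof.* **Step 1: the expansion.** By (2.2) and $\beta_l^p=\mu_l$, the sequence $\psi_l$ has period $p$. Fourier inversion gives $\psi_l(k)=\sum_j\zeta^{jk}\hat\psi_{l,j}$, and so

$$
\nu_k=\sum_la_l\beta_l^k\psi_l(k)=\sum_{(l,j)\in\mathcal J}\beta_{l,j}^{\,k}\,a_l\hat\psi_{l,j}.
$$

The $\beta_{l,j}$ are the $p$-th roots of distinct non-zero numbers, so they are distinct and non-zero. Let $\beta$ range over the $r$ teeth in this sum, and write $b_\beta\ne0$ for the coefficient $a_l\hat\psi_{l,j}$. Stacking gives

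$$
h_k=\sum_\beta\beta^kg_\beta,\qquad g_\beta=(b_\beta;\,\beta b_\beta;\,\dots;\,\beta^{d-1}b_\beta). \tag{A.1}
$$

**Step 2: eigenvalues and modes.** The range of $X$ lies in the span of the $r$ vectors $g_\beta$, so $\operatorname{rank}X\le r$. If the rank is $r$, these vectors are a basis of the range, and $Bg_\beta=\beta g_\beta$ defines a linear map $B$ of the range into itself. By (A.1), $Y=BX$. Since $XW\Sigma^{-1}=U$,

$$
S=U^{\mathsf H}BXW\Sigma^{-1}=U^{\mathsf H}BU. \tag{A.2}
$$

The columns of $U$ are an orthonormal basis of the range of $X$, so $S$ is the matrix of $B$ in that basis. The DMD eigenvalues and modes are therefore the eigenvalues $\beta$ and eigenvectors $g_\beta$ of $B$. This proves (a) and (c). Part (b) follows from (a) and the definition of $\mathcal J$, since by Fourier inversion $\psi_l$ vanishes if all its harmonics do.

**Step 3: the rank.** Let $d\ge r$ and $K>r$. Suppose that $\sum_{k=1}^rf_kh_k=0$ with the $f_k$ not all zero. The polynomial $f(z)=\sum_{k=1}^rf_kz^k$ has at most $r-1$ non-zero roots, so $f(\gamma)\ne0$ for some tooth $\gamma$. By (A.1), the blocks of the relation read $\sum_\beta\beta^cf(\beta)b_\beta=0$ for $c=0,\dots,d-1$. Hence

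$$
\sum_\beta q(\beta)f(\beta)\,b_\beta=0\qquad\text{for every polynomial } q \text{ of degree less than } d. \tag{A.3}
$$

The choice $q(z)=\prod_{\beta\ne\gamma}(z-\beta)$, of degree $r-1$, leaves $q(\gamma)f(\gamma)b_\gamma=0$, although none of the three factors is zero. Thus the first $r$ columns of $X$ are independent, and $\operatorname{rank}X=r$. ∎

The proof of the theorem is complete. The two remaining results are by-products.

### A.2. A shorter window

Harmonics that are independent in space do not have to be separated in time. Let $m_*$ be the dimension of the span of the vectors $b_\beta$, and assume $r\ge1$.

**Proposition A.2** (sufficient window). *Under the hypotheses of Theorem A.1, $\operatorname{rank}X=r$ if $d\ge r-m_*+1$ and $K>r$. For every pair $1\le m_*\le r$ there is a system for which no shorter window gives rank $r$.*

*Idea of the proof.* The polynomial $q$ need only remove the teeth outside a basis.

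*Proof.* Follow Step 3 as far as (A.3), which does not use $d\ge r$. Extend $b_\gamma$ to a basis $\{b_\beta:\beta\in\mathcal I\}$ of the span, and take $q(z)=\prod_{\beta\notin\mathcal I}(z-\beta)$, of degree $r-m_*<d$. Then (A.3) is a relation among basis vectors in which $b_\gamma$ has a non-zero coefficient, a contradiction.

For the second claim take $p=1$, $\Phi_k=\operatorname{diag}(1,2,\dots,r)$, and $x_0=(1;\dots;1)$. Use $m_*$ sensors: the first reads the sum of the first $r-m_*+1$ coordinates, and each of the others reads one of the remaining coordinates. There are $r$ teeth, and their harmonics span $\mathbb C^{m_*}$. The first sensor contributes $d$ rows to $X$, and each other sensor contributes rows proportional to one another. Hence $\operatorname{rank}X\le d+m_*-1$, which is less than $r$ if $d\le r-m_*$. ∎

For $d=1$, this proposition and Step 2 recover the criterion of [7] for standard DMD: the rank is $r$ if and only if the $b_\beta$ are independent and $K>r$.

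### A.3. FD and EFD

The period-sampled methods need only (A.2), and no assumption on the multipliers. Let $\mathcal K=\operatorname{span}\{x_0,Mx_0,M^2x_0,\dots\}$ and $\tilde n=\dim\mathcal K$. Put $O=C_i\Psi_i$ for FD at phase $i$, and $O=(C_1\Psi_1;\dots;C_p\Psi_p)$ for EFD. Because each $\Psi_i$ is invertible, $O$ is one-to-one on $\mathcal K$ exactly when the measurement at phase $i$, or over one period, determines the excited state. These are the hypotheses of [7].

**Proposition A.3** (exactness of FD and EFD [7]). *Let the data satisfy (2.1), let $O$ be one-to-one on $\mathcal K$, and let $K>\tilde n$. Then the matrix $X$ of the method has rank $\tilde n$, and DMD of that rank returns the eigenvalues of $M|_{\mathcal K}$ with their multiplicities. The mode for an eigenvector $w\in\mathcal K$ is $Ow$.*

*Idea of the proof.* Carry $M$ over to the range of the data by means of $O$.

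*Proof.* By (2.2), column $k$ of the data is $OM^{k-1}x_0$. The span of the iterates $M^kx_0$ gains one dimension at each step until it becomes invariant under $M$, so the first $\tilde n$ iterates span $\mathcal K$. The range of $X$ is therefore $O\mathcal K$, of dimension $\tilde n$. Define $B$ on it by $B(Ox)=OMx$ for $x\in\mathcal K$. Then $Y=BX$, so by (A.2) $S$ is the matrix of $B$. The map $B$ is similar to $M|_{\mathcal K}$ through $O$. ∎

For $w=w_l$, the block of $Ow$ at phase $c$ is $\beta_l^c\psi_l(c)$ by (2.3), a multiple of the observed Floquet mode at that phase.

## References

[1] H. Arbabi and I. Mezić, *Ergodic theory, dynamic mode decomposition, and computation of spectral properties of the Koopman operator*, SIAM J. Appl. Dyn. Syst., 16 (2017), pp. 2096–2126.

[2] E. Bronstein, A. Wiegner, D. Shilo, and R. Talmon, *The spatiotemporal coupling in delay-coordinates dynamic mode decomposition*, arXiv:2209.10301, 2022.

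[3] C.-T. Chen, *Linear System Theory and Design*, 3rd ed., Oxford University Press, 1999.

[4] I. Mezić and A. Surana, *Koopman mode decomposition for periodic/quasi-periodic time dependence*, IFAC-PapersOnLine, 49 (2016), pp. 690–697.

[5] S. Pan and K. Duraisamy, *On the structure of time-delay embedding in linear models of non-linear dynamical systems*, arXiv:1902.05198, 2019.

[6] L. Pogorelyuk and C. W. Rowley, *Clustering of series via dynamic mode decomposition and the matrix pencil method*, arXiv:1802.09878, 2018.

[7] J. M. Quinlan, *Floquet decomposition: Floquet multipliers and time-periodic modes from period-sampled snapshot data*, arXiv:2611.34901, 2026.

[8] J. M. Quinlan, *Ensemble Floquet decomposition of a transverse combustion instability in a swirl-stabilized flame*, arXiv:2611.35771, 2026.

[9] S. Bittanti and P. Colaneri, *Periodic Systems: Filtering and Control*, Springer, 2009.

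[10] P. J. Schmid, *Dynamic mode decomposition of numerical and experimental data*, J. Fluid Mech., 656 (2010), pp. 5–28.

[11] T. Sauer, *Hankel and Toeplitz operators of finite rank and Prony's problem in several variables*, arXiv:1805.08494, 2018.

[12] J. H. Tu, C. W. Rowley, D. M. Luchtenburg, S. L. Brunton, and J. N. Kutz, *On dynamic mode decomposition: Theory and applications*, J. Comput. Dyn., 1 (2014), pp. 391–421.
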